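# A Short Proof of the Error Bound for Memory Efficient Kernel Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory Efficient Kernel Approximation (MEKA) applies the Nyström method to the diagonal blocks of a clustered kernel matrix and joins the blocks by small link matrices. Si, Hsieh, and Dhillon (2017, Theorem 3) bound its spectral and Frobenius errors by quoting earlier Nyström bounds. We give a direct proof, whose main step is one application of the Eckart–Young theorem, valid in both norms. The published statement needs two qualifications. The links must satisfy a condition that the original proof takes for granted, or else be fitted exactly. For a nearly constant kernel matrix, runs that give some cluster rank zero must be excluded. We show by example that the statement is false without these qualifications, and with them we obtain its exact constants. The proof also improves the Frobenius sampling term to order $n/\sqrt{cm}$, for $n$ points and $cm$ landmarks.

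**Keywords:** kernel approximation, Nyström method, sampling without replacement

## 1. Introduction

A dense kernel matrix $G$ on $n$ points is often too large to store. MEKA (Si, Hsieh, and Dhillon, 2017) divides the points into $c$ clusters and builds an approximation of rank $ck$ in roughly the space of an ordinary rank-$k$ approximation. Its main guarantee, Theorem 3 of that paper, bounds the error by three terms: the optimal rank-$ck$ error, a sampling term, and twice the norm of the between-cluster part $\Delta$ of $G$.

The original proof applies the Nyström bounds of Kumar, Mohri, and Talwalkar (2009) to the block-diagonal matrix $B=G-\Delta$, and returns to $G$ by perturbation theory. Those bounds rest in turn on separate spectral and Frobenius analyses by Drineas and Mahoney (2005).

We replace this chain by one observation. The Nyström method performs an optimal truncation of a sampled estimate of $B$, and the best rank-$ck$ approximation of $G$ is a competitor in that optimization. This gives both norms in one line (Lemma 1). Together with a variance computation and a scalar concentration inequality (Lemma 2), it recovers everything that the original argument establishes.

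The rest of our work concerns two steps of that argument that do not hold in general.

1. It infers $\|\Delta-\tilde\Delta\|\le\|\Delta\|$, for the approximation $\tilde\Delta$ of $\Delta$, because zero is feasible in a least squares problem. This controls only the Frobenius error on the entries used in the fit.
2. It uses $d^B_{\max}\le d^G_{\max}$, where $d_{\max}$ is the diameter in feature space. For a Gaussian kernel and $c\ge2$, however, $d^B_{\max}=\sqrt2>d^G_{\max}$.

Each problem leads to a counterexample, so the theorem cannot be proved in its unqualified form. Theorem 4 below proves the published inequalities, including their dependence on $d^G_{\max}$, with the two qualifications mentioned in the abstract.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 treats the diagonal blocks, and Section 5 proves the theorem. Section 6 gives the counterexamples, and Section 7 discusses what else the proof yields.

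## 2. Related Research

**Nyström error bounds.** The Nyström method was brought to kernel machines by Williams and Seeger (2001). Its interpretation as a projection, which we use, appears in Drineas and Mahoney (2005). In the spectral norm, Lemma 1 is essentially their argument, which builds on Drineas, Kannan, and Mahoney (2006). Our simplification is to arrange it so that it also covers the Frobenius norm and the passage from $B$ to $G$. Their separate Frobenius analysis gives an excess error of order $n/\ell^{1/4}$ for $\ell$ landmarks and fixed rank. Mahdavi, Yang, and Jin (2012) obtain order $n/\sqrt\ell$ under a large eigengap. Our bound has that order with no gap assumption.

**Sampling without replacement.** Kumar, Mohri, and Talwalkar (2009, 2012) combine a bound on the mean error with the bounded-differences inequality of Cortes et al. (2008). Lemma 2 follows this plan.

**Later work on MEKA.** Wang et al. (2015) report that MEKA produces large errors in some trials. Heilig, Münch, and Schleif (2022) study its negative eigenvalues and take the published bound as their starting point. We know of no other proof of that bound.

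## 3. Preliminaries and Motivation

Let $G\ne0$ be the $n\times n$ matrix, $n\ge2$, of a positive semidefinite shift-invariant kernel. All our bounds are homogeneous, so we scale its constant diagonal $G_{\max}$ to $1$. Fix a partition into nonempty clusters $\mathcal V_1,\dots,\mathcal V_c$ of sizes $n_1\le\dots\le n_c$, for instance the k-means partition. Write $G=B+\Delta$, where $B$ consists of the diagonal blocks, and put $\ell=cm\le n$ and $r=ck$.

We write $A_r$ for a best rank-$r$ approximation of $A$, obtained by truncating its singular value decomposition, $A^+$ for the pseudo-inverse, and $\preceq$ for the semidefinite order. A statement with an unmarked norm holds for both $\|\cdot\|_2$ and $\|\cdot\|_F$. We often use that $YY^T$ and $Y^TY$ have the same nonzero eigenvalues.

**Diagonal blocks.** Draw a uniformly random set $S$ of $\ell$ landmarks, of which $m_s$ lie in $\mathcal V_s$. The matrix $M=B_{S,S}$ has diagonal blocks $M^{(s)}$. MEKA's eigenvalue rule retains the $r$ largest positive eigenvalues of $M$, or all of them if there are fewer. Let $k_s$ be the number retained from $M^{(s)}$. The blockwise Nyström approximations together form
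$$\tilde B=B_{:,S}\,M_r^+\,B_{S,:}.$$
Let $P$ be the orthogonal projector onto the range of $\tilde B$. It is block diagonal, and its blocks project onto the ranges of MEKA's bases $W^{(s)}$.

**Links.** The output is $\tilde G=\tilde B+\tilde\Delta$, where $\tilde\Delta$ has zero diagonal blocks and $\tilde\Delta^{(s,t)}=W^{(s)}L^{(s,t)}(W^{(t)})^T$ for $s\ne t$. We call the links *admissible* if either of the following holds.

- **(L1)** $\|\Delta-\tilde\Delta\|\le\|\Delta\|$ in both norms. This is the property used in the original proof.
- **(L2)** Each $L^{(s,t)}$ is a least squares fit to the entire block $G^{(s,t)}$. If $G$ is entrywise nonnegative, as for Gaussian and Laplacian kernels, any symmetric collection of links may instead be thresholded to zero.

Under (L2), $\tilde\Delta=P\Delta'P$, where $\Delta'$ is $\Delta$ with the thresholded blocks set to zero. Zeroing entries of a nonnegative matrix cannot increase its spectral norm, and zero is feasible in each fit. Therefore (L2) implies
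$$\|\tilde\Delta\|_2\le\|\Delta\|_2,\qquad \|\Delta^{(s,t)}-\tilde\Delta^{(s,t)}\|_F\le\|\Delta^{(s,t)}\|_F. \tag{1}$$

**Constants.** For $0<\delta<1$, set
$$d=d^G_{\max}=\max_{i,j}\sqrt{G_{ii}+G_{jj}-2G_{ij}},\qquad \beta(j,n)=1-\frac1{2\max\{j,n-j\}},$$
$$\kappa(j)=\frac{n-j}{(n-\frac12)\beta(j,n)},\qquad \tau_\delta=\sqrt{\kappa(m)\log(1/\delta)},\qquad \theta=d\,\tau_\delta .$$
This is the $\theta$ of the published theorem. The function $\kappa$ is nonincreasing, since $(n-\frac12)\kappa(j)$ equals $(n-j)^2/(n-j-\frac12)$ on $[1,n/2]$ and $(n-j)j/(j-\frac12)$ on $[n/2,n]$. In particular $\kappa(m)\le\kappa(1)\le\frac43$. If $c\ge2$, then also $\kappa(m)\ge1-m/n\ge\frac12$.

**Scalar tail bounds.** Beyond textbook linear algebra, we quote two facts. First, let $\phi$ be a symmetric function of the $\ell<n$ sampled indices that changes by at most $D$ when one index is replaced. Cortes et al. (2008) prove that, for $t>0$,
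$$\Pr[\phi-\mathbb E\phi\ge t]\le\exp\left(-\frac{2t^2}{\ell\,\kappa(\ell)D^2}\right). \tag{2}$$

The second fact is needed only in Section 5.3. Let $p=n_1/n$ and $q=m_1/\ell$. Hoeffding (1963, Theorems 1 and 4) gives $\Pr[q\ge x]\le e^{-\ell\,\mathrm{KL}(x\|p)}$ for $p\le x\le1$, where KL is the binary relative entropy. Since $\mathrm{KL}(x\|p)\ge(\sqrt x-\sqrt p)^2$,
$$\Pr\big[\sqrt q>\sqrt p+\sqrt{t/\ell}\,\big]\le e^{-t}. \tag{3}$$

## 4. Approximating the Diagonal Blocks

In this section we bound the residual $R=B-\tilde B$ by a single sampling error, and then estimate that error.

### 4.1 One Inequality for Both Norms

Let $X=B^{1/2}$ have columns $u_1,\dots,u_n$. These are unit vectors with $u_i^Tu_j=B_{ij}$ and $\sum_iu_iu_i^T=B$. Define
$$H=\frac n\ell\sum_{i\in S}u_iu_i^T,\qquad E=B-H.$$
If $X_S$ consists of the sampled columns, then $M=X_S^TX_S$ and $H=\frac n\ell X_SX_S^T$. By the singular value decomposition of $X_S$, the matrix $\Pi=X_SM_r^+X_S^T$ is the orthogonal projector onto the range of $H_r$, with ties resolved as in $M_r$. Put $Q=I-\Pi$. Since $B_{:,S}=XX_S$,
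$$\tilde B=X\Pi X,\qquad R=XQX\succeq0,\qquad QHQ=H-H_r.$$

**Lemma 1** *For every sample,* $\|R\|\le\|G-G_r\|+\|\Delta\|+2\|E\|$.

**Proof** The matrices $XQX$ and $QBQ$ have the same nonzero eigenvalues. By the Eckart–Young theorem,
$$\|R\|=\|QBQ\|\le\|H-H_r\|+\|E\|\le\|H-G_r\|+\|E\|.$$
Now substitute $H=G-\Delta-E$. ∎

### 4.2 The Sampling Error

**Lemma 2** *Let $\phi\le\|E\|_F$ be a symmetric function of the sampled indices that changes by at most $\sqrt2\,wn/\ell$ when one index is replaced. With probability at least $1-\delta$,*
$$\phi\le\frac n{\sqrt\ell}(1+w\tau_\delta).$$

**Proof** The matrices $z_i=u_iu_i^T-B/n$ sum to zero, so two distinct random draws have nonpositive expected Frobenius inner product. The average of $\|z_i\|_F^2$ is at most $1$. As $E=-\frac n\ell\sum_{i\in S}z_i$, we get $\mathbb E\|E\|_F^2\le n^2/\ell$, and hence $\mathbb E\phi\le n/\sqrt\ell$. If $\ell=n$ or $w=0$, then $\phi$ is constant. Otherwise apply (2), using $\kappa(\ell)\le\kappa(m)$. ∎

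We have $\|u_iu_i^T-u_ju_j^T\|_F^2=2(1-B_{ij}^2)$ and $1-B_{ij}^2\le\min\{1,2-2B_{ij}\}$. Thus, with probability at least $1-\delta$,
$$\|E\|_F\le\frac n{\sqrt\ell}(1+\omega\tau_\delta),\qquad \omega=\min\{1,d^B_{\max}\}. \tag{4}$$

Under (L1), these two lemmas already give the published inequalities with $d^B_{\max}$ in place of $d^G_{\max}$, which is what the original argument supports. Indeed, since $\|R\|\le\operatorname{tr}R\le n$,
$$\|G-\tilde G\|\le\|G-G_r\|+2\|\Delta\|+\min\{2\|E\|_F,\operatorname{tr}R\}. \tag{5}$$
Bound the minimum by $2\|E\|_F$ for the spectral norm and by $(2n\|E\|_F)^{1/2}$ for the Frobenius norm, and insert (4). By (1), the Frobenius case of (5) also holds under (L2).

## 5. Analysis of MEKA

It remains to cover (L2) in the spectral norm and to obtain the factor $d^G_{\max}$.

### 5.1 Adding the Links

The links act only on the range of $P$, where the residual $R$ is small. The next lemma uses this to avoid paying for them twice.

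**Lemma 3** *For every sample and all admissible links,*
$$\|G-\tilde G\|_2\le\|G-G_r\|_2+2\|\Delta\|_2+\sqrt2\,\|E\|_F.$$

**Proof** Take the least $a,b\ge0$ with $-bI\preceq E\preceq aI$, so that $a+b\le\sqrt2\|E\|_F$. Let $\lambda=\|H-H_r\|_2$ and $Z=(\lambda H_r^+)^{1/2}$. Then $Z^2\preceq\Pi$ and $ZHZ=\lambda\Pi$, which give
$$(Q+Z)B(Q+Z)\preceq(\lambda+a)I,\qquad ZBZ\succeq(\lambda-b)\Pi.$$
Passing from $YY^T$ to $Y^TY$, with $Y=(Q+Z)X$ and $Y=ZX$, we obtain
$$R+XZ^2X\preceq(\lambda+a)I,\qquad XZ^2X\succeq(\lambda-b)P.$$
For the second inequality, note that it is trivial if $\lambda\le b$, and that otherwise $XZ^2X$ has the same range as $\tilde B$. Weyl's inequality for $H=G-\Delta-E$ gives $\lambda-b\le\|G-G_r\|_2+\|\Delta\|_2$. Subtracting the two displayed inequalities therefore yields
$$R\preceq\big(\|G-G_r\|_2+\|\Delta\|_2\big)(I-P)+\sqrt2\|E\|_F\,I. \tag{6}$$

Now $G-\tilde G=R+\Delta-\tilde\Delta$. Under (L1), the triangle inequality finishes the proof. Under (L2), the identity $\tilde\Delta=P\tilde\Delta P$ and (1) give
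$$-2\|\Delta\|_2I\preceq\Delta-\tilde\Delta\preceq\|\Delta\|_2(I+P).$$
Add $R\succeq0$ on the left and (6) on the right. ∎

### 5.2 The Error Bound

We restore $G_{\max}$ in the statement, for comparison with the published one.

**Theorem 4** *Draw $cm$ landmarks uniformly without replacement and choose the ranks $k_s$ by the eigenvalue rule. Call the sample degenerate if both $(d^G_{\max})^2<G_{\max}/2$ and some $k_s=0$. With probability at least $1-\delta$, either the sample is degenerate or, for all admissible links,*
$$\|G-\tilde G\|_2\le\|G-G_{ck}\|_2+\frac{2n}{\sqrt{cm}}\,G_{\max}(1+\theta)+2\|\Delta\|_2, \tag{7}$$
$$\|G-\tilde G\|_F\le\|G-G_{ck}\|_F+\Big(\frac{64k}m\Big)^{1/4}nG_{\max}(1+\theta)^{1/2}+2\|\Delta\|_F. \tag{8}$$
*In particular, there is no exception if some entry of $G$ is at most $\frac34G_{\max}$.*

**Proof** Suppose that $d^2\ge\frac12$ or $c=1$. In either case $\omega\le\sqrt2\,d$, so (4) gives $\|E\|_F\le\sqrt2\,n(1+\theta)/\sqrt\ell$. Lemma 3 yields (7). The minimum in (5) is at most
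$$(2n\|E\|_F)^{1/2}\le(8/\ell)^{1/4}\,n\,(1+\theta)^{1/2},$$
which yields (8). The remaining case is proved next. ∎

### 5.3 Nearly Constant Kernel Matrices

When $d^2<\frac12$ and $c\ge2$, all entries of $G$ lie in $[1-d^2/2,\,1]\subset(\frac34,1]$. Then $\|\Delta\|_2$ is large enough to absorb the discarded eigenvalues, up to a sampling term.

**Proof of Theorem 4, remaining case** Define
$$\phi=\max\{v^TEv:\ \|v\|_2\le1,\ |v^Tu_i|\le d\text{ for all }i\}.$$
Replacing one index changes $\phi$ by at most $d^2n/\ell$, so Lemma 2 applies with $w=d/2$. Use it together with (3) and (4), each at level $\delta/3$. With probability at least $1-\delta$,
$$\phi\le\frac n{\sqrt\ell}\Big(1+\frac{d\tau_{\delta/3}}2\Big),\qquad \|E\|_F\le\frac n{\sqrt\ell}(1+\tau_{\delta/3}),\qquad \sqrt q\le\sqrt p+\sqrt{\frac{\log(3/\delta)}\ell}. \tag{9}$$
From $\frac12\le\kappa(m)\le\frac43$ and $d^2<\frac12$ we have
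$$d\tau_{\delta/3}\le\theta+0.86,\qquad d\sqrt{\tfrac12\log(3/\delta)}\le\theta+0.53.$$
Assume (9) and that every $k_s\ge1$.

*Residual.* The leading eigenvector of each $M^{(s)}$ is retained, and it is positive by Perron's theorem. Hence the range of $\Pi$ contains a convex combination of the $u_j$ with $j\in\mathcal V_s$. These vectors are within distance $d$ of one another, so $\|Qu_i\|_2\le d$ for all $i$. With $\lambda=\|H-H_r\|_2$, it follows that
$$\operatorname{tr}R\le nd^2,\qquad \|R\|_2=\|QBQ\|_2\le\lambda+\phi.$$
Since $d^2(1+\tau_{\delta/3})\le2(1+\theta)$, the minimum in (5) is at most $(2nd^2\|E\|_F)^{1/2}\le(16/\ell)^{1/4}n(1+\theta)^{1/2}$. This proves (8).

*Links.* Let $\nu$ be the spectral norm of the $c\times c$ matrix with zero diagonal and off-diagonal entries $\sqrt{n_sn_t}$. Its first row shows that $\nu\ge n\sqrt{p(1-p)}$. Compressing $\Delta$ to the normalized cluster indicators shows that $\|\Delta\|_2\ge\frac34\nu$. The $(s,t)$ block of $\Delta$ has Frobenius norm at most $\sqrt{n_sn_t}$, and under (L2) so does that of $\Delta-\tilde\Delta$. The spectral norm of a block matrix is at most that of its matrix of block norms. Thus $\|\Delta-\tilde\Delta\|_2\le\nu$ under either (L1) or (L2).

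*Discarded eigenvalues.* If $\lambda>0$, then $\mu=\ell\lambda/n$ is a discarded eigenvalue of some $M^{(s)}$. This block has trace $m_s$ and a retained eigenvalue of at least $(1-d^2/2)m_s$, so $\mu\le m_sd^2/2$. Also $\mu\le m_t$ for every $t$, because $M^{(t)}$ has a retained eigenvalue. Choosing $t\ne s$ with $1\in\{s,t\}$ gives $\mu^2\le\frac{d^2}2m_1(\ell-m_1)$. Using (9) when $q>p$, and $p\le\frac12$ otherwise,
$$\lambda\le\frac{nd}{\sqrt2}\sqrt{q(1-q)}\le\frac{nd}{\sqrt2}\left(\sqrt{p(1-p)}+\sqrt{\frac{\log(3/\delta)}\ell}\right)\le\frac\nu2+\frac n{\sqrt\ell}(\theta+0.53).$$

Combining the three estimates,
$$\|G-\tilde G\|_2\le\lambda+\phi+\nu\le\frac32\nu+\frac n{\sqrt\ell}(1.96+1.5\,\theta)\le2\|\Delta\|_2+\frac{2n}{\sqrt\ell}(1+\theta).$$
This proves (7). ∎

## 6. Counterexamples

We now show that none of the restrictions in Theorem 4 can simply be deleted. Each example has $k=1$ and uses the optimal k-means partition.

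**Subsampled links.** Take the Gaussian kernel $e^{-\gamma(x-y)^2}$, with $N$ copies of each of $\pm1$ and $2N$ copies of each of $\pm3$. The two clusters are determined by sign. Let all points be landmarks, and put $\eta=e^{-4\gamma}$.

Each diagonal block has trace $3N$ and leading eigenvalue at least $2N$, so $k_1=k_2=1$. Let its leading eigenvector take the value $w_1>0$ on the inner points and $w_3>0$ on the outer points. The eigenvalue equation gives $2Nw_1\le Nw_1+2N\eta w_3$, so $w_1\le2\eta w_3$.

Fit the link on $j\le N$ random rows and $j$ random columns, as in Algorithm 1 of Si, Hsieh, and Dhillon (2017). With a probability $p_0>0$ independent of $\gamma$, all of them are inner points. The link is then $\eta/w_1^2$, and the entry of $\tilde G$ between $-3$ and $3$ is at least $1/(4\eta)$. This tends to infinity with $\gamma$. For fixed $\delta<p_0$, the right sides of (7) and (8) stay bounded, so both fail.

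**Thresholding with negative entries.** Let $A$ be a symmetric Hadamard matrix of order $c=64$ with its diagonal set to zero, so $\|A\|_2\le9$. Draw a uniform sign vector $\sigma$ and a uniform pair $s<t$, and overwrite $\sigma_t$ by $A_{st}\sigma_s$. The kernel $K(x,y)=\mathbb E\cos(\frac\pi2\sigma^T(x-y))$ is shift-invariant and positive semidefinite. On the standard basis vectors its matrix is $I+\eta A$, where $\eta=1/\binom{64}2$.

Take $N$ copies of each basis vector, all as landmarks. Then $G=G_r$, and exact links reproduce $G$. Thresholding at $\eta/2$ removes the negative blocks. With $J$ the all-ones matrix,
$$\|G-\tilde G\|_2=\tfrac12\eta N\|J-I-A\|_2\ge27\eta N.$$
For fixed $\delta$, the right side of (7) is at most $18\eta N+O(\sqrt N)$, so (7) fails for large $N$.

**Degenerate samples.** Let $c=2$, $\ell=2m$ and $\delta=e^{-6\ell}$. Take $100\ell$ copies of $0$ as one cluster, and $m$ copies of each of $10$ and $11$ as the other. Use the Gaussian kernel with $\gamma$ chosen so that $d=0.01$.

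With probability at least $\binom n\ell^{-1}\ge(101e)^{-\ell}>\delta$, the sample contains two copies of $0$ and $m-1$ copies of each other point. For large $m$, both eigenvalues $(m-1)(1\pm e^{-\gamma})$ exceed $2$, so the large cluster receives rank zero. Whatever the links, the error is at least $100\ell$ in both norms.

On the other hand, $\|G-G_2\|\le\operatorname{tr}G-\|G\|_2\le\ell$ and $2\|\Delta\|<29\ell$. Since $\theta\le0.04\sqrt m$, both sampling terms are below $60\ell$ for large $m$. The right sides of (7) and (8) are therefore below $90\ell$.

## 7. Conclusions and Discussions

The MEKA bound reduces to the optimality of truncating $H$ and the concentration of $B-H$. No earlier Nyström error bound is needed. The proof has two further consequences.

### 7.1 A Better Frobenius Rate

By (4) and (5), with probability at least $1-\delta$, all admissible links satisfy
$$\|G-\tilde G\|_F\le\|G-G_{ck}\|_F+\frac{2n}{\sqrt{cm}}G_{\max}(1+\tau_\delta)+2\|\Delta\|_F.$$
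The sampling term does not depend on $k$, and it decays like $(cm)^{-1/2}$ instead of $m^{-1/4}$. Lemma 3 gives the spectral analogue, with $\sqrt2\,n$ in place of $2n$. Neither bound excludes degenerate samples.

### 7.2 Arbitrary Links

For any links, including subsampled ones, Lemma 1 gives
$$\|G-\tilde G\|\le\|G-G_{ck}\|+\|\Delta\|+\|\Delta-\tilde\Delta\|+2\|E\|_F.$$
The first example of Section 6 shows that the link error here can be arbitrarily large. A uniform guarantee for subsampled links therefore requires a further assumption or a different fitting rule.
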